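# A golden-ratio threshold for derivative-enhanced lower-bounding in semi-infinite optimization with convex lower levels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Derivative-enhanced discretization replaces the constraint at each discretization point by the maximum of a concave quadratic underestimator, built from a Hessian bound $B$. We ask how conservative $B$ may be if the adaptively generated points are to compete with the best possible discretization. We assume that the lower-level set is a polytope, that the lower-level Hessian lies between $-B$ and $-B/\kappa$ with $B\succeq0$, and that the underestimators are maximized over the whole polytope. The upper level may be nonconvex.

The threshold is the golden ratio $\varphi$. Let $\bar G$ bound the constraint violation, and suppose that some $N$-point discretization gives the lower bound $v$. For $\kappa<\varphi$, the method reaches $v$ or terminates at feasibility tolerance $\varepsilon$ within $O_\kappa(N\lceil\log(\bar G/\varepsilon)\rceil)$ iterations, in every dimension. Our explicit bound is tight within a factor of 8. For $\kappa=\varphi$, the bound acquires a factor polynomial in the dimension. For each $\kappa>\varphi$, exponentially many iterations can be needed, with or without box refinement, even if one constraint describes the feasible set. Reusing the maximizers of the underestimators restores a dimension-free bound for every $\kappa$, at the cost of additional points.

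**KEYWORDS** Semi-infinite optimization; convex restriction; adaptive discretization; iteration complexity

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C34; 90C26; 90C60

## 1. Introduction

This paper concerns global lower bounds for the semi-infinite program

$$
f^*:=\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall\,y\in\mathcal Y, \tag{SIP}
$$

where $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Y\subset\mathbb R^{n_y}$. Infeasible problems have the value $+\infty$. Every finite set $\mathcal Z\subseteq\mathcal Y$ gives a lower-bounding problem

$$
\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad g(x,z)\le0\quad\forall\,z\in\mathcal Z. \tag{LBP}
$$

Blankenship and Falk [1] build $\mathcal Z$ one point at a time, by solving the lower-level problem

$$
\max_{y\in\mathcal Y}\ g(x,y) \tag{LLP}
$$

at the current solution of (LBP).

These points can be much worse than the best ones. Let $N(v)$ be the least cardinality of a set $\mathcal Z$ for which (LBP) has value at least $v$. Turan, Jäschke and Kannan [2] discuss a test problem with $N(f^*)=1$ on which the method of [1] generates 27 points. They propose to search for better points by solving max-min problems.

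Another remedy is to keep the points and strengthen the constraints attached to them. For convex problems, Okuno, Hayashi, Yamashita and Gomoto [3] maximize a quadratic underestimator of $g(x,\cdot)$ with a scalar curvature bound. Zingler and Mitsos [4] use matrix bounds on adaptively refined boxes and allow nonconvex problems. Their superlinear convergence results require a lower-level Hessian that is independent of $x$. If the Hessian depends on $x$, the bound generally stays conservative however small the boxes become. Their algorithm measures this conservatism and omits the enhancement when a user-chosen limit is exceeded.

This suggests the following question. *How conservative may the Hessian bound be if derivative information is to make up for not knowing the best discretization points?* We answer it under two assumptions.

**Assumption 1.1:** The set $\mathcal X$ is nonempty and compact, and $\mathcal Y$ is a nonempty compact polytope. The function $g(x,\cdot)$ is twice continuously differentiable near $\mathcal Y$. The functions $f$, $g$ and $D_2g$ are continuous.

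Here $D_2g$ and $D_{2,2}g$ are the first and second derivatives with respect to $y$.

**Assumption 1.2:** A symmetric matrix $B\succeq0$ is given such that, for some $\kappa>1$,

$$
-B\ \preceq\ D_{2,2}g(x,y)\ \preceq\ -B/\kappa\qquad\forall\,(x,y)\in\mathcal X\times\mathcal Y .
$$

We call $\kappa$ the *conservatism* of $B$. The assumption makes (LLP) a convex problem. It requires no convexity of $\mathcal X$, $f$ or $g(\cdot,y)$, and $B$ may be ill-conditioned or singular. Corollary 3.3 treats nonconvex lower levels that satisfy it only on parts of $\mathcal Y$.

Fix an upper bound $\bar G$ for $g$ on $\mathcal X\times\mathcal Y$ and a feasibility tolerance $\varepsilon\in(0,\bar G)$. We study the method that keeps each enhanced constraint on all of $\mathcal Y$, and we count its iterations until it terminates or reaches the lower bound $v$. With $\varphi=(1+\sqrt5)/2$, the worst case is as follows.

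| Conservatism | Worst-case number of iterations |
|---|---|
| $1<\kappa<\varphi$ | $\Theta_\kappa\big(N(v)\lceil\log(\bar G/\varepsilon)\rceil\big)$ over all dimensions |
| $\kappa=\varphi$ | $O\big(n_y^{5/3}N(v)\log(6\bar G/\varepsilon)\big)$, and no dimension-free bound exists |
| $\kappa>\varphi$ | $\exp(\Omega_\kappa(n_y))$, even if $N(f^*)=1$ |

The method of [1] can take exponentially many iterations in all three regimes. Below $\varphi$, derivative information therefore gives an exponential gain in the worst case. Above $\varphi$, the lower bound also applies to the box-refining algorithm of [4].

Throughout, we write

$$
\beta:=\kappa-1,\qquad \theta:=\kappa(\kappa-1),\qquad \langle u,w\rangle:=u^TBw/\kappa,\qquad \|u\|^2:=\langle u,u\rangle .
$$

Thus $\theta<1$ exactly when $\kappa<\varphi$. If $B$ is singular, then $\|\cdot\|$ is a seminorm. The Euclidean norm is denoted by $|\cdot|$.

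Section 2 states the algorithm and discusses earlier bounds. Section 3 proves the upper bounds and gives a modification that works for every $\kappa$. Section 4 constructs the worst-case instances, and Section 5 concludes.

## 2. Lower-bounding with a conservative convex restriction

### 2.1. The restriction and its error

For a discretization point $p\in\mathcal Y$, define as in [3,4]

$$
\begin{aligned}
q(x,w;p)&:=g(x,p)+D_2g(x,p)(w-p)-\tfrac12(w-p)^TB(w-p),\\
g^\dagger(x,p)&:=\max_{w\in\mathcal Y}q(x,w;p).
\end{aligned}\tag{1}
$$

Taylor's theorem and Assumption 1.2 give

$$
q(x,w;p)\ \le\ g(x,w)\ \le\ q(x,w;p)+\tfrac\beta2\|w-p\|^2\qquad\forall\,w\in\mathcal Y. \tag{2}
$$

In particular, $g(x,p)\le g^\dagger(x,p)\le\max_{y\in\mathcal Y}g(x,y)$. For finite $\mathcal P\subseteq\mathcal Y$, the problem

$$
\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad g^\dagger(x,p)\le0\quad\forall\,p\in\mathcal P \tag{LBP-B}
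$$

is therefore a relaxation of (SIP).

Quadratic programming duality turns (LBP-B) into a single-level problem. The added constraints are linear or convex quadratic if $g$ is affine in $x$ [4, Section 2.1]. An exact single-level reformulation also exists under Assumption 1.2 [5], but it makes the second argument of $g$ a variable and generally loses this structure.

### 2.2. Summary of the algorithm

**Algorithm 1.** Start with $\mathcal P=\emptyset$. For $k=1,2,\dots$:

1. Solve (LBP-B) globally. Stop if it is infeasible. Otherwise let $x^k$ be a solution, so that $f(x^k)\le f^*$.
2. Let $y^k$ solve (LLP) at $x^k$, and put $G_k:=g(x^k,y^k)$. Stop if $G_k\le\varepsilon$.
3. Add $y^k$ to $\mathcal P$.

An iteration is *unsuccessful* if it reaches Step 3. Algorithm 1 is the method of [4] without box subdivision and with every constraint enhanced. It uses neither $\kappa$ nor $N(v)$.

### 2.3. Comparison with other iteration bounds

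The general bounds for adaptive discretization that we know rest on volume arguments and are exponential in the dimension; see [6, Section 5.2] and [2]. An exponential example for Kelley's method, the convex special case of [1], is given in [7, Section 3.3.2].

Faster rates are known under further structure. The quadratic rate of Seidel and Küfer [8] and the superlinear rate in [4] are local and need nondegeneracy. The same holds for the eventual linear rate of Flinth, de Gournay and Weiss [9] in total variation minimization. Oustry and Cerulli [10] prove a global $O(1/k)$ rate for strongly convex $f$ and constraints linear in $x$. Guigues and Washington [11] prove dimension-free bounds for Kelley's method with quadratic cuts, including a linear rate for smooth functions. Both of these analyses use strong convexity in $x$.

Our bounds are global, use only curvature in $y$, and are relative to the best discretization of the given instance. We are not aware of an earlier bound of this kind for (LBP-B), or of an earlier threshold in $\kappa$.

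Several tools are borrowed. Counting vectors with pairwise obtuse angles is classical [12], and the extension needed at $\kappa=\varphi$ is due to Balla [13]. Lemma 3.2 adapts the standard estimate for the gradient mapping [7, Section 2.2]. The counting in Theorem 4.1 is of Gilbert–Varshamov type [14].

## 3. Convergence

We show that no single constraint $g(\cdot,z)\le0$ can be violated by many iterates, although the algorithm may never select $z$. The following lemma is the main step.

**Lemma 3.1:** *Let Assumptions 1.1 and 1.2 hold. Let $y$ solve (LLP) at $x\in\mathcal X$, with value $G$. Let $z\in\mathcal Y$ satisfy $g(x,z)\ge0$. Then*

$$
\|y-z\|^2\le2G. \tag{3}
$$

*If, in addition, $p\in\mathcal Y$ satisfies $g^\dagger(x,p)\le0$, then*

$$
G+\beta\langle y-z,\,p-z\rangle\le\tfrac\theta2\|p-z\|^2, \tag{4}
$$

$$
G\le3\theta\|p-z\|^2. \tag{5}
$$

**Proof:** Put $u=y-z$ and $a=p-z$. Optimality of $y$ gives $D_2g(x,y)(z-y)\le0$. By Taylor's theorem, $0\le g(x,z)\le G-\frac12\|u\|^2$, which is (3).

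Let $s=1/\kappa$ and $w=z+su\in\mathcal Y$. The function $g(x,\cdot)+\frac12\|\cdot\|^2$ is concave, and $s(1-s)=\beta s^2$. Hence

$$
g(x,w)\ \ge\ (1-s)g(x,z)+sG+\tfrac12s(1-s)\|u\|^2\ \ge\ sG+\tfrac\beta2s^2\|u\|^2 .
$$

On the other hand, $q(x,w;p)\le0$, so (2) gives

$$
g(x,w)\ \le\ \tfrac\beta2\|su-a\|^2=\tfrac\beta2s^2\|u\|^2-\beta s\langle u,a\rangle+\tfrac\beta2\|a\|^2 .
$$

The terms in $\|u\|^2$ cancel, and multiplication by $\kappa$ yields (4).

Finally, (3) implies

$$
-\beta\langle u,a\rangle\le\beta\sqrt{2G}\,\|a\|\le G/2+\beta^2\|a\|^2 .
$$

Inserting this in (4) gives $G\le(2\beta^2+\theta)\|a\|^2$. Since $\beta^2\le\theta$, we obtain (5). ∎

### 3.1. Conservatism up to the golden ratio

**Definition 3.1 (Admissible sequence):** A sequence $(x^k,y^k)$ in $\mathcal X\times\mathcal Y$ is *admissible* if, for every $k$, the point $y^k$ solves (LLP) at $x^k$ with value $G_k>\varepsilon$, and $g^\dagger(x^k,y^d)\le0$ for all $d<k$. For $z\in\mathcal Y$, we put

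$$
\mathcal K(z):=\{k: g(x^k,z)\ge0\}.
$$

The unsuccessful iterations of Algorithm 1 form an admissible sequence. The definition does not involve $f$, so it also covers subproblems that contain further constraints or are solved only to feasibility.

For $1<\kappa<\varphi$, define

$$
m:=\left\lceil\frac{\beta}{1-\sqrt\theta}\right\rceil,\qquad L:=\left\lceil\frac{\ln(\bar G/\varepsilon)}{\ln(1/\theta)}\right\rceil. \tag{6}
$$

**Theorem 3.1:** *Let Assumptions 1.1 and 1.2 hold. For every admissible sequence and every $z\in\mathcal Y$:*

1. *If $\kappa<\varphi$, then $|\mathcal K(z)|\le8mL$.*
2. *If $\kappa=\varphi$, then $|\mathcal K(z)|\le1+6n_y\big\lceil5n_y^{2/3}\ln(6\bar G/\varepsilon)\big\rceil$.*

**Proof:** Put $u_k=y^k-z$. For $d<k$ in $\mathcal K(z)$, inequalities (4) and (3) give

$$
G_k+\beta\langle u_k,u_d\rangle\ \le\ \tfrac\theta2\|u_d\|^2\ \le\ \theta G_d. \tag{7}
$$

*Part 1.* Let $\sigma=\sqrt\theta<1$. Since $\sigma^{2L}\bar G\le\varepsilon$, the range $(\varepsilon,\bar G]$ is covered by the $2L$ intervals $(\sigma A,A]$ with $A=\sigma^j\bar G$ and $0\le j<2L$.

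Let $\mathcal S\subseteq\mathcal K(z)$ be a nonempty finite set of indices whose values $G_k$ lie in one such interval. By (7), distinct $d,k\in\mathcal S$ satisfy

$$
\langle u_k,u_d\rangle\le-\sigma(1-\sigma)A/\beta .
$$

By (3), we also have $\|u_k\|^2\le2A$. Therefore

$$
0\le\Big\|\sum_{k\in\mathcal S}u_k\Big\|^2\le2A|\mathcal S|-|\mathcal S|(|\mathcal S|-1)\frac{\sigma(1-\sigma)A}{\beta},
$$

and so

$$
|\mathcal S|\le1+\frac{2\beta}{\sigma(1-\sigma)} .
$$

If $\beta\ge1/3$, then $\sigma\ge2/3$ and the last fraction is at most $3m$. If $\beta<1/3$, then $\beta/\sigma=\sqrt{\beta/\kappa}<1/2$ and $1-\sigma>1/3$, so the fraction is less than $3$. In both cases $|\mathcal S|\le4m$. Summing over the intervals proves the claim.

*Part 2.* Now $\theta=1$ and $2\beta>1$. From (7) and (3),

$$
2\beta\langle u_k,u_d\rangle\le\|u_d\|^2-\|u_k\|^2\qquad\text{for }d<k\text{ in }\mathcal K(z). \tag{8}
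$$

Discard the last index of $\mathcal K(z)$, if there is one. Each remaining index $d$ has a successor in $\mathcal K(z)$, so (5) and (3) give $\varepsilon/3<\|u_d\|^2\le2\bar G$.

Let $\tau=n_y^{-2/3}/4$. Since $\ln(1+\tau)\ge n_y^{-2/3}/5$, this range is covered by $\lceil5n_y^{2/3}\ln(6\bar G/\varepsilon)\rceil$ intervals whose endpoints have ratio $1+\tau$. If $\|u_d\|^2$ and $\|u_k\|^2$ lie in the same interval, the right-hand side of (8) is at most $\tau\|u_d\|\|u_k\|$. The Euclidean unit vectors $(B/\kappa)^{1/2}u_k/\|u_k\|$ belonging to one interval thus have pairwise inner products at most $\tau$. By Lemma A.1, there are at most $6n_y$ of them. ∎

The comparison with the best discretization now follows.

**Corollary 3.1:** *Let Assumptions 1.1 and 1.2 hold with $\kappa<\varphi$. For every $v$, Algorithm 1 has at most $8mL\,N(v)$ unsuccessful iterations with $f(x^k)<v$. For $\kappa=\varphi$, the same holds with $8mL$ replaced by the bound in Part 2 of Theorem 3.1.*

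**Proof:** We may assume $N(v)<\infty$. Let $\mathcal Z$ attain $N(v)$. An iterate with $f(x^k)<v$ is infeasible in (LBP), so $k\in\mathcal K(z)$ for some $z\in\mathcal Z$. Apply Theorem 3.1 to each such $z$. ∎

**Remark 3.1:** For $\kappa\le4/3$ we have $m=1$. As $\kappa\uparrow\varphi$ with $\bar G/\varepsilon$ fixed, $mL$ has order $(\varphi-\kappa)^{-2}\ln(\bar G/\varepsilon)$. Theorem 4.2 shows that this growth is attained.

For convex problems, the factor $N(v)$ disappears.

**Corollary 3.2 (Convex upper level):** *Let Assumptions 1.1 and 1.2 hold. Suppose that $\mathcal X$, $f$ and all $g(\cdot,y)$ are convex, and that $\min_{\mathcal X}f<f^*$. Then there is $z\in\mathcal Y$ with*

$$
g(x,z)\ge0\qquad\text{for all }x\in\mathcal X\text{ with }f(x)\le f^*. \tag{9}
$$

*If $\kappa<\varphi$, Algorithm 1 stops within $8mL+1$ iterations.*

**Proof:** The set $\mathcal X^*=\{x\in\mathcal X:f(x)\le f^*\}$ is nonempty, convex and compact. Suppose that some $x\in\mathcal X^*$ has $\max_yg(x,y)<0$. Then $x$ is optimal for (SIP). A short step towards a minimizer of $f$ on $\mathcal X$ keeps it feasible and lowers $f$, a contradiction.

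Hence $\min_{\mathcal X^*}\max_{\mathcal Y}g\ge0$. For a continuous convex-concave function on a product of compact convex sets, minimum and maximum can be interchanged [15]. This gives (9). All unsuccessful iterations then belong to $\mathcal K(z)$, and Theorem 3.1 applies. ∎

The next corollary concerns nonconvex lower levels. Let $\mathcal Y_1,\dots,\mathcal Y_C\subseteq\mathcal Y$ be fixed nonempty polytopes, which need not cover $\mathcal Y$. Any lower-bounding method can be *augmented* as follows. After computing $x^k$, maximize $g(x^k,\cdot)$ on each $\mathcal Y_c$. Whenever the maximum exceeds $\varepsilon$, permanently add the constraint $g^\dagger\le0$ at the maximizer, using $\mathcal Y_c$ and a matrix $B_c$ in (1).

**Corollary 3.3 (Nonconvex lower level):** *Let Assumption 1.1 hold. Suppose that Assumption 1.2 holds on each $\mathcal X\times\mathcal Y_c$, with matrix $B_c$ and a common $\kappa<\varphi$. For every finite $\mathcal Z\subseteq\bigcup_c\mathcal Y_c$, all but at most $8mL|\mathcal Z|$ iterates of an augmented method satisfy*

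$$
f(x^k)\ \ge\ \min\{f(x):x\in\mathcal X,\ g(x,z)\le\varepsilon\ \ \forall\,z\in\mathcal Z\}.
$$

**Proof:** Fix $z\in\mathcal Z\cap\mathcal Y_c$. The iterates with $g(x^k,z)>\varepsilon$, paired with their maximizers on $\mathcal Y_c$, form an admissible sequence for $\mathcal Y_c$. By Theorem 3.1 there are at most $8mL$ of them. Every iterate not counted for any $z$ is feasible in the displayed problem. ∎

The additional maximizations are convex problems. If $D_{2,2}g$ is independent of $x$, continuity provides a suitable cell around every point where it is negative definite.

### 3.2. Reusing the maximizer of the restriction

For larger $\kappa$, we use information that Algorithm 1 discards. Let $w(x,p)$ be a maximizer in (1). It is the solution of a convex quadratic program.

**Lemma 3.2:** *Let Assumptions 1.1 and 1.2 hold. If $g^\dagger(x,p)\le0\le g(x,z)$, then*

$$
\|w(x,p)-z\|^2\le(1-1/\kappa)\|p-z\|^2 .
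$$

**Proof:** Optimality of $w=w(x,p)$ gives $q(x,z;p)\le g^\dagger(x,p)-\frac\kappa2\|z-w\|^2$. With (2), we obtain

$$
0\le g(x,z)\le-\tfrac\kappa2\|z-w\|^2+\tfrac\beta2\|z-p\|^2 .
$$

Since $\beta/\kappa=1-1/\kappa$, the claim follows. ∎

**Algorithm 2.** Let $J=\lceil\kappa\ln(12\kappa^2)\rceil$, and label each entry of $\mathcal P$ with a generation. Run Algorithm 1 with Step 3 replaced by the following. For every entry $p$ present at the start of the iteration and of generation $j<J$, add $w(x^k,p)$ with generation $j+1$. Then add $y^k$ with generation $0$.

**Theorem 3.2:** *Let Assumptions 1.1 and 1.2 hold with any $\kappa>1$.*

1. *Algorithm 2 has at most $(J+1)\lceil\log_2(\bar G/\varepsilon)\rceil N(v)$ unsuccessful iterations with $f(x^k)<v$. After $k$ iterations it holds at most $k^{J+1}$ points.*
2. *Suppose that $\mathcal X$, $f$ and all $g(\cdot,y)$ are convex, and that $\min_{\mathcal X}f<f^*$. Let Step 3 instead set $\mathcal P=\{p^k\}$, where $p^1=y^1$ and $p^k=w(x^k,p^{k-1})$. Then every iterate with $k\ge2$ satisfies*

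$$
G_k\le6\theta(1-1/\kappa)^{k-2}G_1 .
$$

**Proof:** *Part 1.* Fix $z\in\mathcal Y$, and let $k_0<k_1<\cdots$ be the unsuccessful iterations with $g(x^k,z)\ge0$. By (3), $\|y^{k_i}-z\|^2\le2G_{k_i}$. Follow the descendants of $y^{k_i}$ through iterations $k_{i+1},\dots,k_{i+J}$. By Lemma 3.2, they end in a point $p$ with

$$
\|p-z\|^2\le2(1-1/\kappa)^JG_{k_i}\le G_{k_i}/(6\kappa^2).
$$

Inequality (5) then gives $G_{k_{i+J+1}}\le G_{k_i}/2$ whenever this iteration exists. All these values lie in $(\varepsilon,\bar G]$, so there are at most $(J+1)\lceil\log_2(\bar G/\varepsilon)\rceil$ indices $k_i$. Sum over $z$ as in Corollary 3.1.

Each stored point is determined by the iterations in which it and its ancestors were created. These form a nonempty subset of $\{1,\dots,k\}$ with at most $J+1$ elements. There are at most $k^{J+1}$ such subsets.

*Part 2.* Take $z$ from (9). By (3) and Lemma 3.2, $\|p^{k-1}-z\|^2\le2(1-1/\kappa)^{k-2}G_1$. Now apply (5). ∎

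The number of points in Part 1 is polynomial in the iteration count for fixed $\kappa$, but the degree is large. Its purpose is to show that a different choice of points removes the dependence on the dimension.

## 4. Worst-case instances

### 4.1. Exponentially many iterations above the golden ratio

Our lower bound covers a class of methods. A *restriction-based method* proceeds as Algorithm 1, except that each earlier lower-level solution $y^d$ contributes one of two constraints:

- the constraint $g(x,y^d)\le0$; or
- the constraint $g^\dagger(x,y^d)\le0$, with the maximum taken over the part of $\mathcal Y$ in a box containing $y^d$. Here $B$ may be replaced by any matrix $B^d$, independent of $x$, such that $-B^d\preceq D_{2,2}g$ for all $x\in\mathcal X$ and all $y$ in that part.

These choices may change in every iteration. The class contains Algorithm 1, the method of [1], and the algorithm REFINE-B of [4].

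For $\kappa>\varphi$, put

$$
\gamma:=\beta-\frac1\kappa>0,\qquad\alpha:=\frac{\gamma}{2(1+\gamma)}=\frac{\kappa^2-\kappa-1}{2(\kappa^2-1)},\qquad b:=\lceil2/\alpha\rceil .
$$

Let $r\ge1$ be an integer and $n=br$. Divide $\{1,\dots,n\}$ into $r$ blocks of length $b$. Let $\Xi$ be the set of nonnegative $\xi\in\mathbb R^n$ whose entries sum to one in each block. With $x=(\xi,t)$, consider

$$
\begin{gathered}
\mathcal X=\Xi\times[0,1],\qquad\mathcal Y=[0,1]^n,\qquad f(x)=t-|\xi|^2,\\
g(x,y)=\frac{\gamma r}4(1-2t)+\sum_{i=1}^n(\kappa\xi_i-\beta-2t)\,y_i-\frac{1+\beta t}2|y|^2 .
\end{gathered}\tag{10}
$$

The constraint is affine in $x$ and a separable concave quadratic in $y$.

**Theorem 4.1:** *Let $\kappa>\varphi$. Problem (10) satisfies Assumptions 1.1 and 1.2 with $B=\kappa I$. Its feasible set is described by the single constraint $g(x,0)\le0$, and the maximum of $g$ on $\mathcal X\times\mathcal Y$ is $\bar G=r(2+\gamma)/4$. For every $\varepsilon<\bar G$, every run of every restriction-based method satisfies*

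$$
f(x^k)=f^*-\tfrac12\quad\text{and}\quad G_k=\bar G\qquad\text{for all }k\le\exp(\alpha^2n/15).
$$

**Proof:** The Hessian $-(1+\beta t)I$ lies between $-\kappa I$ and $-I$. For $t<1/2$ we have $g(x,0)>0$. For $t\ge1/2$, every term of $g$ is nonpositive on $\mathcal Y$. The feasible set is therefore $\{x\in\mathcal X:t\ge1/2\}$, and $f^*=1/2-r$.

Since $\kappa\xi_i-\beta\le\xi_i$, we have

$$
g(x,y)\le\frac{\gamma r}4+\xi^Ty-\frac12|y|^2\le\frac{\gamma r}4+\frac12|\xi|^2\le\bar G .
$$

The minimizers of $f$ on $\mathcal X$ are exactly the points $(\xi,0)$ with $\xi$ a vertex of $\Xi$. Call them *candidates*. They have objective value $-r$. At a candidate, (LLP) has the unique solution $y=\xi$, with value $\bar G$.

We next determine which candidates are excluded by the constraint at a vertex $\xi'$. The Hessian equals $-\kappa I$ at $t=1$, so every allowed matrix satisfies $B^d\succeq\kappa I$. The strongest allowed constraint thus uses $\kappa I$ and all of $\mathcal Y$. For this choice and $x=(\xi,0)$,

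$$
q(x,w;\xi')=g(x,w)-\tfrac\beta2|w-\xi'|^2 .
$$

Apart from the constant $\gamma r/4$, this is a sum of the following functions of one variable.

| $(\xi_i,\xi_i')$ | Term in $w_i$ | Maximum on $[0,1]$ |
|---|---|---|
| $(1,1)$ | $\frac12-\frac\kappa2(1-w_i)^2$ | $\frac12$ |
| $(1,0)$ | $w_i-\frac\kappa2w_i^2$ | $\frac1{2\kappa}$ |
| $(0,1)$ | $-\frac\beta2-\frac\kappa2w_i^2$ | $-\frac\beta2$ |
| $(0,0)$ | $-\beta w_i-\frac\kappa2w_i^2$ | $0$ |

Let $\omega=\xi^T\xi'$ be the number of blocks in which the two vertices agree. Then

$$
g^\dagger(x,\xi')=\frac{\gamma r}4+\frac\omega2-\frac\gamma2(r-\omega)=\frac{1+\gamma}2(\omega-\alpha r). \tag{11}
$$

A candidate can thus be excluded only if $\omega>\alpha r$.

For a uniformly random vertex $\xi$, the number $\omega$ is binomial with parameters $r$ and $1/b\le\alpha/2$. Markov's inequality applied to $2^\omega$ gives

$$
\Pr(\omega>\alpha r)\le(1+1/b)^r\,2^{-\alpha r}\le e^{-(\ln2-1/2)\alpha r}\le e^{-\alpha r/6}.
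$$

Since $\alpha<1/2$, we have $b\le5/(2\alpha)$ and hence $\alpha r/6\ge\alpha^2n/15$.

Now let $k\le\exp(\alpha^2n/15)$, and suppose inductively that all earlier iterates are candidates. Their $k-1$ constraints cannot exclude all candidates. Every global solution of the $k$th subproblem is therefore a candidate. ∎

The two middle rows of the table explain the threshold. In a block where the discretization point is wrong, the restriction recovers $1/(2\kappa)$ in one coordinate and loses $(\kappa-1)/2$ in another. These amounts balance at $\kappa=\varphi$.

**Remark 4.1:** With the objective $f(x)=t$, problem (10) is a linear semi-infinite program. The surviving candidates are still optimal for the subproblems, so some run takes exponentially many iterations. The threshold in Corollary 3.2 is therefore sharp too. This variant relies on unfavourable tie-breaking, whereas Theorem 4.1 does not.

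**Proposition 4.1:** *For every $\kappa>1$ and every positive multiple $n$ of 8, there is an instance with $n_y=n$ and $N(f^*)=1$ that satisfies Assumptions 1.1 and 1.2 and has the following property. Every run of the method of [1] has $f(x^k)=f^*-1/2$ and $G_k=\max g$ for all $k\le e^{n/240}$, provided that $\varepsilon<\max g$.*

**Proof:** Use (10) with $\gamma=1$, $\alpha=1/4$ and $b=8$. For a candidate $x=(\xi,0)$ and a vertex $\xi'$,

$$
g(x,\xi')=\frac r4+\frac\omega2-(r-\omega)\Big(\beta+\frac12\Big)\le\omega-\alpha r .
$$

This inequality replaces (11). The rest of the preceding proof is unchanged. ∎

### 4.2. Tightness below the golden ratio

**Theorem 4.2:** *Let $1<\kappa<\varphi$, $N\in\mathbb N$ and $0<\varepsilon<\bar G$. There is an instance with finite $\mathcal X$ that satisfies Assumptions 1.1 and 1.2, $g\le\bar G$ and $N(f^*)\le N$, on which Algorithm 1 has $mLN$ unsuccessful iterations with $f(x^k)<f^*$. The solutions of both subproblems in these iterations are unique.*

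**Proof:** We take $B=\kappa I$, so that $\|\cdot\|$ is the Euclidean norm. By (6), $\theta^{L-1}\bar G>\varepsilon$. Choose $0<\vartheta<\theta$ and $0<A<\bar G$ with $\vartheta^{L-1}A>\varepsilon$. If $m\ge2$, (6) also allows us to choose $c$ with

$$
\frac{1-\sqrt\theta}\beta<c<\frac1{m-1}.
$$

Since $\beta<1$, this gives $0<1-\beta c<\sqrt\theta$.

*The lower-level set.* For each $i\in\{1,\dots,N\}$ and $\ell\in\{0,\dots,L-1\}$, take a group of $m$ linearly independent vectors with squared norm $2A\vartheta^\ell$ and pairwise cosine $-c$. Such vectors exist because $(m-1)c<1$ makes their Gram matrix positive definite. Place different groups in orthogonal subspaces.

List all $T=mLN$ vectors as $u_1,\dots,u_T$ in order of nondecreasing $\ell$, and let $i(k)$ be the first index of the group of $u_k$. Take mutually orthogonal vectors $z_1,\dots,z_N$ that are orthogonal to all $u_k$ and have a common norm $R$ with $\beta R^2>A$. Put $y_k=z_{i(k)}+u_k$.

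The points $z_i$ and $y_k$ are linearly independent. Let $\mathcal Y$ be their convex hull. Let $h_k$ be a linear function that is zero at $z_{i(k)}$ and $y_k$ and one at all other vertices. On $\mathcal Y$, it is nonnegative and vanishes exactly on the edge $\mathcal E_k=[z_{i(k)},y_k]$.

*The problem.* Let $\mathcal X=\{1,\dots,T+1\}$ and $f(x)=x$. Put $g(T+1,y)=-\frac\kappa2\|y\|^2$ and

$$
g(k,y)=\delta+\tfrac12\|u_k\|^2-\tfrac12\|y-y_k\|^2-\Lambda h_k(y)\qquad(k\le T),
$$

with $\delta,\Lambda>0$ chosen below. For $d<k\le T$, we have $q(k,w;y_d)=\delta+F_{kd}(w)-\Lambda h_k(w)$, where

$$
F_{kd}(w)=\tfrac12\|u_k\|^2-\tfrac12\|w-y_k\|^2-\tfrac\beta2\|w-y_d\|^2 .
$$

We claim that $F_{kd}<0$ on $\mathcal E_k$. If $i(d)\ne i(k)$, then $F_{kd}\le A-\beta R^2<0$ there. Otherwise, write $w=z_{i(k)}+su_k$ and maximize over $s\in\mathbb R$. This gives

$$
2\kappa F_{kd}(w)\le\frac{\big(\|u_k\|^2+\beta\langle u_k,u_d\rangle\big)^2}{\|u_k\|^2}-\theta\|u_d\|^2 .
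$$

For vectors in the same group, the right-hand side equals $((1-\beta c)^2-\theta)\|u_k\|^2<0$. For different groups, it equals $\|u_k\|^2-\theta\|u_d\|^2\le(\vartheta-\theta)\|u_d\|^2<0$. The claim follows.

By compactness, a sufficiently large $\Lambda$ makes $F_{kd}-\Lambda h_k$ negative on all of $\mathcal Y$, for all $d<k\le T$. A sufficiently small $\delta\in(0,\bar G-A]$ then gives $g\le\bar G$ and

$$
g^\dagger(k,y_d)<0\qquad(d<k\le T). \tag{12}
$$

*The run.* At $x=k\le T$, problem (LLP) has the unique solution $y_k$, with value greater than $\varepsilon$. The constraint at $y_k$ excludes $k$ and, by (12), no larger point up to $T$. The point $T+1$ is feasible for (SIP). Hence $x^k=k$ for all $k\le T$, and $f^*=T+1$. Finally, $g(k,z_{i(k)})=\delta>0$, so the points $z_1,\dots,z_N$ make (LBP) exact. ∎

**Remark 4.2:** Replace $B$ by $\varphi I$ in this instance. Assumption 1.2 then holds with conservatism $\varphi$. The enhanced constraints become weaker, so (12) persists and the run is unchanged. Since $mL\to\infty$ as the parameter $\kappa$ of the construction tends to $\varphi$, no dimension-free bound holds at the threshold.

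## 5. Conclusion

For convex lower levels over polytopes, the golden ratio separates two behaviours of derivative-enhanced discretization. Below it, the most violated points compete with the best discretization up to a factor logarithmic in $\bar G/\varepsilon$, whatever the dimension and however nonconvex the upper level is. The worst-case number of unsuccessful iterations lies between $mLN$ and $8mLN$. Above it, the method can spend exponentially many iterations on a problem described by a single constraint.

The results suggest two changes to implementations. Once a box has conservatism below $\varphi$, it can be retained as a fixed cell as in Corollary 3.3. Our upper bounds rely on such fixed domains and are not claimed for the unmodified box refinement of [4]. When the conservatism is larger, the maximizers of the restrictions are useful additional points, and for convex problems one such point suffices. These are statements about iteration counts, and we have not tested their effect on running time.

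Two questions remain open. The exponent $5/3$ at $\kappa=\varphi$ may not be optimal. We also do not know whether, above $\varphi$, a comparably simple selection rule can keep the number of points dimension-free and linear in $N(v)$ for nonconvex upper levels.

## References

[1] Blankenship JW, Falk JE. Infinitely constrained optimization problems. J Optim Theory Appl. 1976;19(2):261–281.

[2] Turan EM, Jäschke J, Kannan R. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219. Cited from the 2023 version, whose title begins "Optimality-based discretization methods".

[3] Okuno T, Hayashi S, Yamashita N, Gomoto K. An exchange method with refined subproblems for convex semi-infinite programming problems. Optim Methods Softw. 2016;31(6):1305–1324.

[4] Zingler A, Mitsos A. Derivative-enhanced lower-bounding in adaptive discretization for the global solution of semi-infinite optimization problems. Optimization. 2026;75(10):2667–2700.

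[5] Diehl M, Houska B, Stein O, et al. A lifting method for generalized semi-infinite programs based on lower level Wolfe duality. Comput Optim Appl. 2013;54:189–210.

[6] Mutapcic A, Boyd S. Cutting-set methods for robust convex optimization with pessimizing oracles. Optim Methods Softw. 2009;24(3):381–406.

[7] Nesterov Y. Introductory lectures on convex optimization: a basic course. Boston: Kluwer; 2004.

[8] Seidel T, Küfer K-H. An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. Optimization. 2022;71(8):2211–2239.

[9] Flinth A, de Gournay F, Weiss P. On the linear convergence rates of exchange and continuous methods for total variation minimization. Math Program. 2021;190:221–257.

[10] Oustry A, Cerulli M. Convex semi-infinite programming algorithms with inexact separation oracles. Optim Lett. 2025;19(3):437–462.

[11] Guigues V, Washington A. Stochastic quadratic dynamic programming. Preprint, 2025. arXiv:2506.07314.

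[12] Rankin RA. The closest packing of spherical caps in n dimensions. Proc Glasgow Math Assoc. 1955;2:139–144.

[13] Balla I. Small codes. 2023. arXiv:2305.19047.

[14] Gilbert EN. A comparison of signalling alphabets. Bell Syst Tech J. 1952;31:504–522.

[15] Sion M. On general minimax theorems. Pacific J Math. 1958;8:171–176.

## Appendix

### A.1 A bound for spherical codes

The following lemma is a version, with explicit constants, of Balla's bound [13]. The use of the third spectral moment also comes from that work. We include a proof to fix the constants.

**Lemma A.1:** *If $M$ unit vectors in $\mathbb R^n$ have pairwise inner products at most $\tau=n^{-2/3}/4$, then $M\le6n$.*

**Proof:** Let $\Gamma$ be their Gram matrix and $E$ the all-ones matrix. The matrix $P=I+\tau E-\Gamma$ has nonnegative entries, so $\operatorname{tr}P^3\ge0$. Let $P=P_+-P_-$ be its decomposition into positive and negative spectral parts, and let $\|\cdot\|_3$ be the Schatten 3-norm. Since $P\preceq I+\tau E$, monotonicity of eigenvalues gives

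$$
\|P_-\|_3\le\|P_+\|_3\le\|I+\tau E\|_3\le M^{1/3}+\tau M .
$$

Let $\Pi$ be the orthogonal projector onto the range of $\Gamma$. It has rank at most $n$, and $\operatorname{tr}(\Pi\Gamma)=M$. By Hölder's inequality,

$$
(1-\tau)M-n\ \le\ -\operatorname{tr}(\Pi P)\ \le\ \operatorname{tr}(\Pi P_-)\ \le\ n^{2/3}\big(M^{1/3}+\tau M\big).
$$

Using $\tau\le1/4$ and $n^{2/3}\tau=1/4$, we obtain

$$
\frac12\le\frac nM+\Big(\frac nM\Big)^{2/3}.
$$

For $M\ge6n$, the right-hand side is less than $0.47$, a contradiction. ∎
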